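\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\spec}{\operatorname{spec}}
\let\phi=\varphi
\let\epsilon=\varepsilon
\numberwithin{equation}{section}

\title[Monotone independence and random recursive trees]{Monotone independence and the extreme eigenvalues of random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We split the adjacency matrix of the random recursive tree on $n$ vertices into a fixed number of layers, according to the logarithm of the arrival time of the edges, and divide by $\sqrt{\log n}$. We prove that the layers are asymptotically monotone independent arcsine elements with respect to the partial trace. For every self-adjoint polynomial in the layers, we determine the limit of the whole spectrum in terms of polynomials in monotone independent elements. For the adjacency matrix itself, we prove that the rescaled largest eigenvalues converge to a Poisson process with explicit intensity. In particular, the largest eigenvalue is asymptotic to $c\sqrt{\log n}$ with $c\approx1.4324$ and has Gumbel fluctuations. It exceeds both the square root of the maximal degree and the edge of the arcsine law by a constant factor.
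\end{abstract}

\maketitle

\section{Introduction}

Each of the natural notions of independence in non-commutative probability has its own central limit law. For freeness it is the semicircle law, and for Muraki's monotone independence \cite{Mu01} it is the arcsine law. Freeness owes much of its reach to two facts about independent GUE matrices. They are asymptotically free \cite{V91}, and the spectrum of any self-adjoint polynomial in them converges to that of the limiting operator \cite{HT05}. These facts turn computations with polynomials into theorems about eigenvalues.

In the monotone setting, the computational side is well developed. Banna and Tseng \cite{BT23} found the moments of commutators, anti-commutators and further polynomials in monotone independent elements, and Celestino, Lehner and Szpojankowski \cite{CLSz26} gave a method for polynomials in conditionally free elements. The formulas of \cite{BT23} apply to the matrix models of Lenczewski \cite{L14} and of Mingo and Tseng \cite{MT24}, in which monotone independence holds with respect to a partial trace. These models, like those of \cite{CDG22,CLS24}, are obtained by inserting a block of negligible dimension into a large matrix. Deterministic models are built from comb products of graphs \cite{ABO04,S19}. It is natural to ask for a classical random matrix, with nothing inserted by hand, whose eigenvalues are governed by monotone independence.

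We show that the adjacency matrix $A_n$ of the random recursive tree is such a matrix. In this tree, each vertex $v=2,\dots,n$ is joined to a uniformly chosen vertex of $\{1,\dots,v-1\}$, independently. The off-diagonal block used in \cite{BT23} couples a few coordinates to many more, and the recursive tree repeats this pattern on every scale. Fix $0=t_0<\dots<t_d=1$, and let $X_i^{(n)}$ be $(\log n)^{-1/2}$ times the adjacency matrix of the edges added between steps $n^{t_{i-1}}$ and $n^{t_i}$. We prove in Theorem \ref{thm:poly} that these layers are asymptotically monotone independent arcsine elements with respect to the partial trace. The same theorem identifies the limit of the spectrum of every self-adjoint polynomial in the layers. It is the closed union of the spectra obtained by substituting
\[
x_i=b_i+ac_i+c_ia .
\]
Here the $b_i$ are increments of monotone Brownian motion, $a$ is a projection that is monotone independent from them, and the $c_i$ range over Wiener integrals subject to an entropy constraint.

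Our main result concerns the eigenvalues $\mu_1\geq\mu_2\geq\cdots$ of $A_n$ itself. Let $R>1$ be the solution of $\int_1^R(2^{1/r}-1)\,dr=1$, and put
\begin{equation}\label{eq:const}
\theta=\frac{\log2}{R},\qquad J=1+\frac{\theta-e^{\theta}}2\approx0.48738 .
\end{equation}
Theorem \ref{thm:edge} states that the largest of the points $J\mu_k^2-\log n$ converge to those of a Poisson process. In particular,
\[
\lim_{n\to\infty}\bP\big(J\mu_1^2-\log n\leq x\big)=\exp(-Ke^{-x})
\]
with an explicit constant $K\approx5.99$. By Theorem \ref{thm:vec}, the top eigenvector has exactly one macroscopic entry. It carries a fraction $\theta/2J\approx0.222$ of the mass and sits at a vertex with label about $n^{0.074}$.

The bulk spectrum of $A_n$ was studied by Bhamidi, Evans and Sen \cite{BES12} and by Dadedzi and Wagner \cite{DW22}. For linear preferential attachment trees \cite{BES12} and for uniform random trees \cite{ALO24}, the largest eigenvalue is asymptotic to the square root of the maximal degree. The maximal degree $\Delta$ of the recursive tree is asymptotic to $\log_2n$ \cite{DL95}, so the elementary bounds $\sqrt\Delta\leq\mu_1\leq2\sqrt\Delta$ place $\mu_1^2/\log n$ between $1.44$ and $5.78$. To our knowledge, the limit of this ratio was not known. It equals $1/J\approx2.0518$, so the square root rule fails here. Moreover, $\mu_1$ has a limit law, whereas the centered maximal degree converges only along subsequences \cite{AE18}.

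Our approach builds on the embedding of the tree in a Yule process, which is also used in \cite{BES12}. The idea of pruning a sparse graph and attaching its extreme eigenvalues to exceptional vertices is taken from the work of Alt, Ducatez and Knowles \cite{ADK21,ADK23} on Erd\H{o}s--R\'enyi graphs. There the background is semicircular and, to first order, a vertex is exceptional because of its degree. Here the background is monotone Brownian motion, and the arrival times of all the children of a vertex matter already at first order. The constant $K$ requires in addition the first correction to the arcsine law, which we combine with the method of Bahadur and Ranga Rao \cite{BR60}.

\tableofcontents

\section{Preliminaries}

\subsection{Monotone Independence}

\begin{defn}
Let $(\mathcal C,\phi)$ be a $*$-probability space, and let $\mathcal A$ and $\mathcal B$ be $*$-subalgebras with $1\in\mathcal B$. We write $\mathcal A\prec\mathcal B$ if
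\[
\phi(y_0a_1y_1\cdots a_ky_k)=\phi(a_1\cdots a_k)\phi(y_0)\cdots\phi(y_k)
\]
whenever $a_j\in\mathcal A$ and $y_j\in\mathcal B$. Self-adjoint elements $b_1,\dots,b_d$ are \emph{monotone independent} if $\mathrm{alg}(b_1,\dots,b_i)\prec\mathrm{alg}(1,b_{i+1},\dots,b_d)$ for each $i<d$.
\end{defn}

For $s\in[0,1]$, the monotone Fock space over $(s,1]$ is
\[
\cF_s=\mathbb C\Omega\oplus\bigoplus_{k\geq1}L^2(\{s<u_1<\dots<u_k\leq1\}),
\]
with the state $\phi=\langle\,\cdot\,\Omega,\Omega\rangle$. For a real function $h\in L^2(s,1)$, let $\ell(h)\Omega=h$,
\[
(\ell(h)\xi)(u_1,\dots,u_{k+1})=\xi(u_1,\dots,u_k)h(u_{k+1}),\qquad b(h)=\ell(h)+\ell(h)^*.
\]
We fix $0=t_0<\dots<t_d=1$ and set $I_1=[0,t_1]$, $I_i=(t_{i-1},t_i]$ for $i\geq2$, and $b_i=b(1_{I_i})$. On $\cF_0$, the elements $b_1,\dots,b_d$ are monotone independent, and $b_i$ has the centered arcsine law of variance $|I_i|$; see \cite{Lu97,Mu97,Mu01}. The arcsine law of variance $\sigma$ has Cauchy transform $(z^2-2\sigma)^{-1/2}$. The projection $a$ onto $\mathbb C\Omega$ satisfies $aya=\phi(y)a$ for every operator $y$, and hence $\mathbb Ca\prec B(\cF_s)$.

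\subsection{Random Recursive Trees}

Let $T_n$ be the random recursive tree. The $i$-th \emph{layer} $X_i^{(n)}$ is $(\log n)^{-1/2}$ times the $n\times n$ adjacency matrix of those edges whose larger endpoint $v$ satisfies $\log v/\log n\in I_i$. For fixed $N_0\geq1$, the \emph{partial trace} of an $n\times n$ random matrix $X$ is
\[
\psi_n(X)=\frac1{N_0}\sum_{v=1}^{N_0}\E\,X_{vv}.
\]

In the Yule process, we start with one vertex at time $0$, and every vertex produces children at the points of an independent Poisson process of rate one. Let $\cT(s)$ be the family tree at time $s$, together with the ages of its vertices, and let $\tau_v$ be the birth time of the $v$-th vertex. We use the following standard facts; see for instance \cite{BES12}. The first $n$ vertices form a copy of $T_n$, independent of the sequence $(\tau_v)$. We have $\E|\cT(s)|=e^s$, and $e^{-s}|\cT(s)|$ converges almost surely to a standard exponential variable $W$. In particular,
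\begin{equation}\label{eq:labels}
\sup_v|\tau_v-\log v|<\infty\quad\text{almost surely.}
\end{equation}

Write $s_v$ for the age of $v$, and $\cT_v$ for the subtree formed by $v$ and its descendants. The ages of the children of the root of $\cT(s)$ form a Poisson process of rate one on $[0,s]$. Given these ages, the subtrees $\cT_c$ of the children are independent copies of $\cT(s_c)$. We can therefore use the exponential formula and the Mecke formula for marked Poisson processes \cite{LP17}. For every non-negative functional $F$,
\begin{equation}\label{eq:many}
\E\sum_{v\in\cT(s)}F(s_v,\cT_v)=\E F(s,\cT(s))+\int_0^se^{s-u}\,\E F(u,\cT(u))\,du .
\end{equation}

The \emph{norm} of a forest is the operator norm of its adjacency matrix. This matrix equals $L+L^*$, where $L$ sends a vertex to the sum of its children, and $L^*L$ is the diagonal matrix of the numbers of children. Hence a forest in which every vertex has at most $k$ children has norm at most $2\sqrt k$.

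Throughout, $t=\log n$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\begin{prop}\label{prop:prune}
(a) Let $y>\gamma>0$, and fix a subinterval of $[0,2t]$ of length at most $\gamma t$. The probability that some vertex has at least $yt$ children born in this interval is at most $e^{2t}(e\gamma/y)^{yt}$. In particular, with high probability every vertex of $\cT(t)$ has fewer than $5t$ children.

(b) Declare vertices $v$ exceptional by a rule that depends only on $(s_v,\cT_v)$ and $t$. Suppose that for some $c>0$ a vertex of any given age at most $t$ is exceptional with probability at most $e^{-ct}$. Then there is a constant $k$ such that, for large $t$ and each $s\leq t$, with probability at least $1-e^{-t}$ every vertex of $\cT(s)$ has fewer than $k$ exceptional children.
\end{prop}

\begin{proof}
Part (a) follows from \eqref{eq:many} and the Poisson tail bound. In (b), the number of exceptional children of a vertex of given age is Poisson with mean at most $te^{-ct}$. By \eqref{eq:many}, the assertion fails with probability at most $e^t(te^{-ct})^k$, so any $k>2/c$ will do.
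\end{proof}

\section{Distribution and Spectrum of Polynomials in the Layers}

In this section we approximate the layers, in operator norm, by a direct sum of monotone models. Let $\Lambda(x)=x\log x-x+1$. Let $\cK$ be the set of pairs $(s,\rho)$, with $s\in[0,1]$ and $\rho:(s,1]\to[0,\infty)$ measurable, such that
\[
\int_s^1\Lambda(\rho(u))\,du\leq s .
\]
Such a pair describes a vertex with label about $n^s$ which receives children at $\rho$ times the usual rate. On $\cF_s$ we define
\[
x_i^{s,\rho}=b_i+ac_i+c_ia,\qquad c_i=b\big((\sqrt\rho-1)1_{I_i}\big).
\]
Thus $x_i^{s,\rho}$ is obtained from $b_i$ by giving the weight $\sqrt\rho$ to creation from, and annihilation to, the vector $\Omega$.

\begin{thm}\label{thm:poly}
Let $p$ be a polynomial in $d$ non-commuting variables.

(a) For every fixed $N_0$,
\[
\lim_{n\to\infty}\psi_n\big(p(X_1^{(n)},\dots,X_d^{(n)})\big)=\phi(p(b_1,\dots,b_d)),
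\]
where $b_1,\dots,b_d$ are monotone independent arcsine elements with variances $|I_1|,\dots,|I_d|$.

(b) If $p$ is self-adjoint, then the spectrum of $p(X_1^{(n)},\dots,X_d^{(n)})$ converges in probability, for the Hausdorff distance, to
\[
\Sigma_p=\overline{\bigcup_{(s,\rho)\in\cK}\spec p(x_1^{s,\rho},\dots,x_d^{s,\rho})}.
\]
\end{thm}

Part (a) makes the formulas of \cite{BT23} available for the recursive tree. For example, \cite[Theorem 3.1]{BT23} shows that if $\phi(b_2)=0$, then the odd moments of $\alpha b_1b_2+\bar\alpha b_2b_1$ vanish and its moment of order $2k$ is $|\alpha|^{2k}\phi(b_2^2)^k\phi(b_1^{2k})$. This gives the second half of the next statement.

\begin{cor}
With respect to $\psi_n$, the matrix $A_n/\sqrt{\log n}$ converges in distribution to the arcsine law on $[-\sqrt2,\sqrt2]$. For $d=2$, the anti-commutator $X_1^{(n)}X_2^{(n)}+X_2^{(n)}X_1^{(n)}$ and the commutator $i(X_1^{(n)}X_2^{(n)}-X_2^{(n)}X_1^{(n)})$ both converge to the arcsine law of variance $t_1(1-t_1)$.
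\end{cor}

We will compare both sides of Theorem \ref{thm:poly} with the same finite-dimensional models. Refine the partition $(I_i)$ into cells $C_1=[0,r_1]$ and $C_j=(r_{j-1},r_j]$, $2\leq j\leq M$, of positive length at most $\gamma$. A \emph{profile} is a vector $y\in[0,\infty)^M$. The \emph{standard profiles} are $\kappa^{(i)}=(|C_j|1_{j>i})_j$ for $1\leq i\leq M$. On the space with orthonormal basis $(e_S)_{S\subset\{1,\dots,M\}}$, let
\[
L_j^ye_\emptyset=\sqrt{y_j}\,e_{\{j\}},\qquad L_j^ye_S=\sqrt{|C_j|}\,1_{j>\max S}\,e_{S\cup\{j\}}\quad(S\neq\emptyset).
\]
Let $\widehat L^y$ be the restriction of the tuple $L^y$ to the reducing subspace spanned by $e_\emptyset$ and the $e_S$ with $y_{\min S}>0$. Sorting the other basis vectors by $\min S$ gives
\begin{equation}\label{eq:split}
L^y\cong\widehat L^y\oplus\bigoplus_{j:\,y_j=0}\widehat L^{\kappa^{(j)}}.
\end{equation}
The following proposition is a form of the Wold decomposition.

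\begin{prop}\label{prop:wold}
Let $\cH=\bigoplus_y\cH_y$ be a finite orthogonal sum indexed by profiles. Let $L_1,\dots,L_M$ be bounded operators such that $L_j^*L_k$ acts on $\cH_y$ as the scalar $\delta_{jk}y_j$, and $L_j\cH\subset\cH_{\kappa^{(j)}}$. Then $(L_j)$ is a direct sum of copies of tuples $\widehat L^y$ with $\cH_y\neq0$. Every unit vector of $\cH_y$ annihilated by all $L_j^*$ generates such a summand, in which it corresponds to $e_\emptyset$.
\end{prop}

\begin{proof}
The ranges of the $L_j$ are closed and mutually orthogonal, and each lies in a single $\cH_y$. Hence $\mathcal W=\bigcap_j\ker L_j^*$ is the sum of the spaces $\mathcal W\cap\cH_y$. Choose an orthonormal basis in each of them. We have $L_kL_j=0$ for $k\leq j$, because $\kappa^{(j)}_k=0$. For a basis vector $\zeta\in\mathcal W\cap\cH_y$ and $j_1<\dots<j_k$, the relations give
\[
\|L_{j_k}\cdots L_{j_1}\zeta\|^2=y_{j_1}|C_{j_2}|\cdots|C_{j_k}|,
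\]
and they show that different choices of $(\zeta,j_1,\dots,j_k)$ give orthogonal vectors. Iterating $\cH=\mathcal W\oplus\bigoplus_jL_j\cH$ a total of $M+1$ times shows that these vectors and the $\zeta$ span $\cH$. Normalizing the non-zero ones gives the decomposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
By linearity we may assume in both parts that $p$ is self-adjoint. To a tuple $L=(L_j)$ we associate the operators $x_i(L)=\sum_{C_j\subset I_i}(L_j+L_j^*)$. For a set $Y$ of profiles, put $\Sigma(Y)=\bigcup_{y\in Y}\spec p(x(L^y))$. If $Y$ contains the standard profiles, then by \eqref{eq:split} we may replace $L^y$ by $\widehat L^y$ in this union. On bounded sets of self-adjoint tuples, $\spec p(x)$ is a Lipschitz function of $x$. Thus $\Sigma(Y)$ depends continuously on the compact set $Y$. Let $Y_*=\bigcup_iY_i$, where
\[
Y_i=\Big\{y:\ y_j=0\text{ for }j\leq i,\quad\sum_{j>i}|C_j|\,\Lambda(y_j/|C_j|)\leq r_i\Big\}.
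\]
This compact set contains the standard profiles.

\emph{Step 1: the limiting operators.} Let $(s,\rho)\in\cK$ with $s\in C_i$. The inequality $\omega\rho\leq\Lambda(\rho)+e^\omega-1$, for $\omega>0$, shows that $\int\rho\leq e$ and that the functions $\rho$ are uniformly integrable. Call $u_k$ the last time of $(u_1,\dots,u_k)$, and call $s$ the last time of $\Omega$. From the creation parts of the operators $x^{s,\rho}$, discard the creation of a time in the same cell as the last time. The discarded operators have squared norm at most $\max(\gamma,\int_{C_i\cap(s,1]}\rho)$. This tends to zero with $\gamma$, uniformly on $\cK$.

Let $L_j$ be the remaining creation in $C_j$. Proposition \ref{prop:wold} applies, where the functions with last time in $C_j$ have profile $\kappa^{(j)}$, and $\Omega$ has the profile $y_j=1_{j>i}\int_{C_j}\rho$. By Jensen's inequality, $y\in Y_i$. Conversely, every $y\in Y_i$ arises in this way, with $s=r_i$ and a step function $\rho$. Therefore $\Sigma(Y_*)\to\Sigma_p$ as $\gamma\to0$.

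\emph{Step 2: passage to the Yule process.} Define layers of $\cT(t)$ using $\tau_v/t$ in place of $\log v/\log n$. By \eqref{eq:labels}, the edges on which these differ from the layers of $T_n$ are born within a bounded distance of the times $t_it$. By Proposition \ref{prop:prune}(a), the two tuples differ by $o(1)$ in norm, in probability, once the smaller one is extended by zero. The extension adds only the point $p(0)$ to the spectrum. This point is already within $o(1)$ of the spectrum, since the youngest vertex has degree one. We may thus work with $\cT(t)$, whose layers have norm at most $2\sqrt5$ with high probability.

\emph{Step 3: the profiles in the tree.} For a vertex $v$ born in $tC_i$, let $ty_j(v)$ be the number of its children born in $tC_j$ if $j>i$, and let $y_j(v)=0$ otherwise. The number of vertices born in $tC_i$ is $e^{r_it+o(t)}$. Given the process up to time $r_it$, their profiles are independent, and the numbers $ty_j(v)$, $j>i$, are independent Poisson variables with means $t|C_j|$. By Cram\'er's theorem, each profile satisfies a large deviation principle at speed $t$, whose rate function is the sum defining $Y_i$.

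A union bound shows that with high probability none of these profiles lies outside a given neighborhood of $Y_i$. By independence, with high probability a given neighborhood of a point with rate less than $r_i$ contains one of them. Such points are dense in $Y_i$ by convexity. Hence $\{y(v):v\in\cT(t)\}$ converges to $Y_*$ in probability.

\emph{Step 4: pruning.} Let $0<\delta<\min_j|C_j|/3$. Call a vertex born in $tC_i$ exceptional if $\|y(v)-\kappa^{(i)}\|_\infty>\delta$. Proposition \ref{prop:prune}(b) applies to this rule. Delete the edges whose endpoints are born in the same cell. By Proposition \ref{prop:prune}(a), with high probability this changes the layers by an amount that tends to zero with $\gamma$. Next, detach from its parent every exceptional vertex, as well as one non-exceptional vertex in each cell. With high probability such vertices exist and each vertex loses a bounded number of children, so the layers change by $O(t^{-1/2})$.

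A non-exceptional vertex born in $tC_i$ now has $k_j$ children in $tC_j$, where $|k_j/t-|C_j||\leq2\delta$ for $j>i$. Replace the weight $t^{-1/2}$ of these edges by $\sqrt{|C_j|/k_j}$. This changes each layer by at most $2M\sqrt{2\delta}$.

Let $L_j$ send a vertex to the weighted sum of its remaining children in $tC_j$. All remaining children are non-exceptional, and all non-exceptional vertices now have standard profiles. So Proposition \ref{prop:wold} applies. Since detached vertices are annihilated by all $L_j^*$, we obtain $\spec p(x(L))=\Sigma(Y')$, where $Y'$ consists of the standard profiles and the new profiles of the exceptional vertices. By Step 3, $Y'$ is within $2\delta$ of $Y_*$ with high probability. Letting $t\to\infty$, then $\delta\to0$, and then $\gamma\to0$ proves (b).

A vertex with a fixed label is, with high probability, non-exceptional and born in $tC_1$. It then generates the summand $\widehat L^{\kappa^{(1)}}$. The vector $\Omega$ generates the same summand in Step 1 for $(s,\rho)=(0,1)$. Hence each fixed diagonal entry of $p(X^{(n)})$ converges in probability to $\phi(p(b))$.

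Finally, the number of children of a vertex of $T_n$ is a sum of independent Bernoulli variables with total mean at most $1+t$. Its maximum $\Delta_n$ over the vertices satisfies $\E e^{\Delta_n}\leq ne^{(e-1)(1+t)}$. Thus $\|X_i^{(n)}\|\leq2\sqrt{\Delta_n/t}$ has bounded moments of every order, and (a) follows.
\end{proof}

\section{Distribution of the Extreme Eigenvalues}

We now turn to the eigenvalues $\mu_1\geq\mu_2\geq\cdots$ of $A_n$. With $R$, $\theta$ and $J$ as in \eqref{eq:const}, set
\[
B=\int_1^Re^{\theta r}\Big(\theta\log r+\frac\theta2\log^2r+\frac{\theta^2}2\,r\log r\Big)dr,\qquad
K=\frac{e^B}{\theta}\sqrt{\frac{2}{R^3(e^\theta-1)}}.
\]
Numerically, $R\approx3.2004$, $\theta\approx0.21658$, $B\approx0.949$ and $K\approx5.99$. The proofs do not use these approximations.

\begin{thm}\label{thm:edge}
For every fixed $k$, the vector $(J\mu_i^2-\log n)_{1\leq i\leq k}$ converges in distribution to the $k$ largest points of a Poisson process on $\mathbb R$ with intensity $Ke^{-x}dx$. In particular, $\mu_1/\sqrt{\log n}\to J^{-1/2}$ in probability.
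\end{thm}

\begin{rem}
Since $e^\theta>1+\theta$, we have $J<1/2$. For $d=1$, Theorems \ref{thm:poly} and \ref{thm:edge} together give
\[
\sup_{(s,\rho)\in\cK}\|x_1^{s,\rho}\|=J^{-1/2}>\sqrt2 .
\]
Thus the anti-commutators in Theorem \ref{thm:poly}(b) cannot be omitted, and the convergence in Theorem \ref{thm:poly}(a) does not extend to norms.
\end{rem}

The proof rests on four propositions. From now on, $c$ and $C$ denote positive constants, except that $c$ also indexes the children of a vertex in sums and subscripts. We put
\[
\lambda=\sqrt{t/J},\qquad f(\sigma)=\sqrt{1-2\sigma},\qquad w(\sigma)=-\log f(\sigma).
\]
Note that $\int_0^\sigma f^{-1}=1-f(\sigma)$ and $\int_0^\sigma f^{-2}=w(\sigma)$.

\medskip
\paragraph{\bf The variational problem}
For $0\leq\sigma<1/2$, let
\[
\Psi(\sigma,\vartheta)=\vartheta+\int_0^\sigma\big(2-e^{\vartheta/f(u)}\big)du .
\]
For $\sigma>0$, this function is strictly concave in $\vartheta$ and has derivative $f(\sigma)>0$ at $\vartheta=0$. Its maximum $j(\sigma)$ is attained at the number $\vartheta(\sigma)>0$ defined by
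\begin{equation}\label{eq:saddle}
\int_0^\sigma e^{\vartheta(\sigma)/f}f^{-1}\,du=1 .
\end{equation}
Put $V(\sigma)=\int_0^\sigma e^{\vartheta(\sigma)/f}f^{-2}\,du$ and $\sigma_*=(1-R^{-2})/2$.

\begin{prop}\label{prop:var}
The function $j$ is strictly convex on $(0,1/2)$ and has its minimum at $\sigma_*$. Moreover,
\[
\vartheta(\sigma_*)=\theta,\qquad j(\sigma_*)=J>\sigma_*,\qquad V(\sigma_*)j''(\sigma_*)=2R^3(e^\theta-1).
\]
\end{prop}

\begin{proof}
Let $y=\vartheta(\sigma)/f(\sigma)$. The substitution $r=f(u)/f(\sigma)$ turns \eqref{eq:saddle} and the definition of $V$ into
\[
\int_1^{1/f(\sigma)}(e^{y/r}-1)\,dr=1,\qquad V(\sigma)=\int_1^{1/f(\sigma)}e^{y/r}\frac{dr}r .
\]
Differentiating the first identity gives $Vy'=-(e^\vartheta-1)f^{-3}$. Since $j'=2-e^y$, we obtain $Vj''=e^y(e^\vartheta-1)f^{-3}>0$. Also, $j'=0$ exactly when $y=\log2$, that is, when $1/f(\sigma)=R$. Then $\vartheta=\theta$. Integration by parts and \eqref{eq:saddle} give
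\[
\int_0^{\sigma_*}e^{\theta/f}du=\int_{1/R}^1xe^{\theta/x}dx=\frac{e^\theta}2-\frac1{R^2}+\frac\theta2,
\]
whence $j(\sigma_*)=J$. Finally, $j(\sigma_*)>\Psi(\sigma_*,0)=\sigma_*$.
\end{proof}

\medskip
\paragraph{\bf Hubs}
For a vertex $v$ of age at most $t$, define
\[
Z_v=\frac1{\lambda^2}\sum_{c\text{ child of }v}\frac1{f(s_c/\lambda^2)}.
\]
We call $v$ a \emph{hub} if $Z_v>1-\eta$, where $\eta\in(0,1/2)$ is a constant chosen as follows.

Since $\vartheta(\sigma)\to\infty$ as $\sigma\to0$, we can fix $\sigma_0\in(0,\sigma_*)$ with $\vartheta(\sigma_0)\geq1$. Let $\tilde\jmath(\sigma)=\Psi(\sigma,\vartheta(\max(\sigma,\sigma_0)))$ on $[0,J]$. As $\Psi$ is concave in $\sigma$, we have $\tilde\jmath\geq\min(1,j(\sigma_0))>J$ on $[0,\sigma_0]$. Hence the continuous function $\tilde\jmath$ attains its minimum $J$ only at $\sigma_*$. Put $\eta'=2\eta\max_{[\sigma_0,J]}\vartheta$. For a vertex of age $s=\sigma\lambda^2$, the exponential formula gives $\log\E e^{\vartheta\lambda^2Z_v}=\lambda^2\int_0^\sigma(e^{\vartheta/f}-1)du$. By Markov's inequality,
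\begin{equation}\label{eq:chernoff}
q(s):=\bP(Z_v>1-2\eta)\leq\exp\big(s-(\tilde\jmath(\sigma)-\eta')\lambda^2\big)\leq e^{s-(J-\eta')\lambda^2}.
\end{equation}
Let $\epsilon=(J-\sigma_*)/3$. We fix $\eta$ so small that
\begin{equation}\label{eq:eta}
2\eta'<\epsilon\qquad\text{and}\qquad\tilde\jmath>J+2\eta'\ \text{ on }[0,J]\setminus[\sigma_0,\sigma_*+\epsilon].
\end{equation}

Put $s_1=t-\epsilon\lambda^2$. Removing from $\cT(t)$ the edges present at time $\epsilon\lambda^2$ leaves $|\cT(\epsilon\lambda^2)|$ rooted trees, which we call \emph{blocks}. Given their number, the blocks are independent copies of $\cT(s_1)$.

\begin{prop}\label{prop:hubs}
(a) There is $\beta\in(0,1)$ such that, for large $t$ and each $s\leq t$, the forest obtained by deleting the hubs from $\cT(s)$ has norm at most $\beta\lambda$ with probability at least $1-e^{-t}$. If $s\leq s_1$, then $\cT(s)$ itself has norm at most $\beta\lambda$ with probability at least $1-e^{-c\lambda^2}$.

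(b) The expected number of pairs of distinct hubs in $\cT(s_1)$ is $o(e^{-\epsilon\lambda^2})$.

(c) With high probability, every hub of $\cT(t)$ has age in $[\sigma_0\lambda^2,(\sigma_*+\epsilon)\lambda^2]$, is the only hub in its block, and lies at distance more than $\lambda$ from the root of that block.
\end{prop}

\begin{proof}
By \eqref{eq:many} and \eqref{eq:chernoff}, the expected number $Q(s)$ of hubs in $\cT(s)$ satisfies
\begin{equation}\label{eq:Q}
Q(s)\leq(1+t)e^{s-(J-\eta')\lambda^2}.
\end{equation}

(a) Choose $\beta_0\in(\sqrt{2J},1)$ so that $f_0(\sigma)=\sqrt{\beta_0^2-2\sigma}$ satisfies $f\leq(1+\eta)f_0$ on $[0,J]$. Define $Z_v^0$ like $Z_v$, with $f_0$ in place of $f$, and write $F_v=f_0(s_v/\lambda^2)$. Given the age of $v$, the mean of $Z_v^0+F_v$ is $\beta_0$. Call $v$ exceptional if $Z_v^0+F_v>(1+\beta_0)/2$. By the exponential formula, this has probability at most $e^{-ct}$. By Proposition \ref{prop:prune}(b), with probability at least $1-e^{-t}$, detaching the exceptional vertices from their parents changes the norm by $O(1)$.

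Detach them and delete the hubs. For each remaining edge between a vertex $v$ and its child $c$, use
\[
2|x_vx_c|\leq\lambda F_c|x_c|^2+(\lambda F_c)^{-1}|x_v|^2 .
\]
After summation over the edges, the coefficient of $|x_v|^2$ is at most $\lambda(Z_v^0+F_v)\leq\lambda(1+\beta_0)/2$ if $v$ is not exceptional. If $v$ is exceptional, then it has no parent and is not a hub, so the coefficient is at most $\lambda Z_v^0\leq\lambda(1-\eta^2)$. Thus any $\beta<1$ larger than $(1+\beta_0)/2$ and $1-\eta^2$ works. For $s\leq s_1$, the probability that a hub exists is exponentially small by \eqref{eq:Q}.

(b) Consider the pairs of hubs of $\cT(s)$ whose last common ancestor is the root. Either they descend from different children of the root, or one of them is the root. Adding one child changes $Z_v$ by $O(\lambda^{-2})<\eta$. By the Mecke formula, the expected number of such pairs is therefore at most
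\[
\Big(\int_0^sQ\Big)^2+q(s)\int_0^sQ\leq2(1+t)^2e^{2s-2(J-\eta')\lambda^2}.
\]
Summing over the last common ancestor by \eqref{eq:many}, we obtain the bound $4(1+t)^2e^{-2(\epsilon-\eta')\lambda^2}$ for $\cT(s_1)$. This suffices by \eqref{eq:eta}.

(c) By \eqref{eq:many}, \eqref{eq:chernoff} and \eqref{eq:eta}, the expected number of hubs with age outside the stated interval is at most $(1+t)e^{-\eta'\lambda^2}$. In particular, with high probability no root of a block is a hub. The expected number of blocks is $e^{\epsilon\lambda^2}$, so the second claim follows from (b).

A block has on average at most $t^k$ vertices at depth $k$, and given its age each of them carries a Yule tree. The expected number of hubs of age at most $(\sigma_*+\epsilon)\lambda^2$ and depth at most $\lambda$ is therefore bounded by
\[
e^{\epsilon\lambda^2}\lambda t^\lambda e^{(\sigma_*+\epsilon-J+\eta')\lambda^2}=e^{-(\epsilon-\eta'+o(1))\lambda^2}.\qedhere
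\]
\end{proof}

\medskip
\paragraph{\bf The first correction to the arcsine law}
Let $A_{\cT_v}$ be the adjacency matrix of $\cT_v$. For $z>\beta\lambda$, put
\[
g_v(z)=\big\langle(z-A_{\cT_v})^{-1}e_v,e_v\big\rangle\quad\text{if }\|A_{\cT_v}\|\leq\beta\lambda,
\]
and $g_v(z)=0$ otherwise. Let $S_v(z)$ be the sum of $g_c(z)$ over the children $c$ of $v$. These functions are non-negative and non-increasing, and $g_v(z)\leq(z-\beta\lambda)^{-1}$. If $\|A_{\cT_v}\|\leq\beta\lambda$, then the same bound holds for all subtrees, and the Schur complement formula gives $g_v=(z-S_v)^{-1}$.

\begin{prop}\label{prop:corr}
Let $o$ be the root of $\cT(s)$, where $s=\sigma z^2\leq s_1$ and $\lambda-1\leq z\leq2\lambda$. Put $Y=zg_o(z)$, and write $f=f(\sigma)$ and $w=w(\sigma)$. Then, uniformly in $s$ and $z$,
\[
\E Y=\frac1f+\frac{w+w^2/2}{z^2f^3}+O(z^{-3}),\qquad
\E\Big(Y-\frac1f\Big)^2=\frac{w}{z^2f^4}+O(z^{-3}),
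\]
and $\E|Y-1/f|^3=O(z^{-3})$. Moreover, $\xi=z(1-f)-S_o(z)$ has bounded moments of every order.
\end{prop}

\begin{proof}
We keep $z$ fixed and regard all quantities as functions of $\sigma$. We have $0\leq Y\leq C$. The variable $S_o(z)$ is compound Poisson with $k$-th cumulant $z^{2-k}\int_0^\sigma\E Y^k\,du$. Hence the central moments of $\xi$ are bounded, and
\begin{equation}\label{eq:meanvar}
\E\xi=-z\int_0^\sigma\Big(\E Y-\frac1f\Big)du,\qquad\operatorname{Var}\xi=\int_0^\sigma\E Y^2\,du .
\end{equation}
By Proposition \ref{prop:hubs}(a), outside an event of probability $e^{-c\lambda^2}$ we have $Y=(f+\xi/z)^{-1}$, and so
\begin{equation}\label{eq:expand}
Y-\frac1f=-\frac{\xi Y}{zf}=-\frac{\xi}{zf^2}+\frac{\xi^2}{z^2f^3}-\frac{\xi^3Y}{z^3f^3}.
\end{equation}
The moments of $\xi$ grow at most polynomially in $z$, so the excluded event contributes only exponentially small errors below.

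The first equality in \eqref{eq:expand} gives $|\E\xi|\leq C\int_0^\sigma(1+|\E\xi|)du$. By Gronwall's inequality, $\E\xi$ is bounded. Hence all moments of $\xi$ and of $z(Y-1/f)$ are bounded, and $\operatorname{Var}\xi=w+O(1/z)$. Let $m=z\E\xi$. The second equality in \eqref{eq:expand}, inserted in \eqref{eq:meanvar}, gives
\[
m(\sigma)=\int_0^\sigma\Big(\frac m{f^2}-\frac{\E\xi^2}{f^3}\Big)du+O(1/z).
\]
Thus $m$ is bounded, and $\E\xi^2=w+O(1/z)$. The solution of $m'=m/f^2-w/f^3$ with $m(0)=0$ is $-w^2/(2f)$. By Gronwall's inequality again, $m=-w^2/(2f)+O(1/z)$. Substituting in \eqref{eq:expand} completes the proof.
\end{proof}

\medskip
\paragraph{\bf Sharp large deviations}
For $x\in\mathbb R$, define $z_x>0$ by $Jz_x^2-t=x$, so that $z_x=\lambda+x/(2J\lambda)+O(\lambda^{-3})$. We call a vertex $v$ an \emph{$x$-candidate} if
\[
\sigma_0\lambda^2\leq s_v<s_1\qquad\text{and}\qquad S_v(z_x)+R/\lambda>z_x .
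\]
The term $R/\lambda$ will account for the parent $v^-$ of $v$. The set of $x$-candidates decreases as $x$ increases.

\begin{prop}\label{prop:cand}
Fix $x\in\mathbb R$ and $\delta>0$, and let $z=z_x$. The expected number of $x$-candidates in $\cT(s_1)$ is $(Ke^{-x}+o(1))e^{-\epsilon\lambda^2}$. The expected number of those violating one of the conditions
\begin{equation}\label{eq:good}
\begin{gathered}
\Big|\frac{s_v}{\lambda^2}-\sigma_*\Big|<\delta,\qquad|Z_v-1|<\delta,\qquad\Big|S_v'(z)+\frac{2-e^\theta}\theta\Big|<\delta,\\
\Big|\frac{S_{v^-}(z)-g_v(z)}\lambda-\Big(1-\frac1R\Big)\Big|<\delta
\end{gathered}
\end{equation}
is $o(e^{-\epsilon\lambda^2})$.
\end{prop}

\begin{proof}
Consider a vertex of age $s=\sigma z^2\in[\sigma_0\lambda^2,s_1)$. All estimates below are uniform in $s$. Write $\vartheta=\vartheta(\sigma)$, $V=V(\sigma)$ and $U=zS_v(z)=\sum_cY_c$, where $Y_c=zg_c(z)$. By Proposition \ref{prop:corr} and Taylor's formula,
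\[
\log\E e^{\vartheta(U-z^2)}=z^2\int_0^\sigma(\E e^{\vartheta Y}-1)du-\vartheta z^2=s-z^2j(\sigma)+B(\sigma)+o(1),
\]
where
\[
B(\sigma)=\int_0^\sigma e^{\vartheta/f}\Big(\vartheta\,\frac{w+w^2/2}{f^3}+\frac{\vartheta^2w}{2f^4}\Big)du .
\]
The substitution $r=1/f(u)$ shows that $B(\sigma_*)=B$.

Let $\widetilde\bP$ be the probability measure with density proportional to $e^{\vartheta U}$. Under $\widetilde\bP$, the children still form a marked Poisson process, with intensity multiplied by $e^{\vartheta Y}$. By Proposition \ref{prop:corr} and \eqref{eq:saddle}, the variable $U-z^2$ has mean $O(1)$ and variance $z^2(V+o(1))$. Since the jumps are bounded, its characteristic function $\chi$ satisfies $\chi(\omega/z)=e^{-V\omega^2/2}+o(1)$ for each $\omega$. Also, for every fixed $\omega_0$ and large $z$,
\[
|\chi(\omega)|=\exp\Big(-z^2\int_0^\sigma\E\big[e^{\vartheta Y}(1-\cos\omega Y)\big]du\Big)\leq e^{-c(\omega_0)z^2\omega^2}\qquad(|\omega|\leq\omega_0).
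\]
Indeed, the integral divided by $\omega^2$ is uniformly close to $\int_0^\sigma e^{\vartheta/f}\omega^{-2}(1-\cos(\omega/f))du$. The latter extends continuously to $\omega=0$, and it is positive for all $\omega$ because $1/f$ is strictly increasing.

Let $h$ be continuous and integrable, with compactly supported Fourier transform. By Fourier inversion, $z\sqrt{2\pi V}\,\widetilde\E h(U-z^2)\to\int h$, and the left side is bounded uniformly over the translates of $h$. As in the usual proof of the non-lattice local limit theorem \cite[Chapter 10]{Br68}, it follows that the measures $z\sqrt{2\pi V}\,\widetilde\bP(U-z^2\in\cdot)$ converge vaguely to Lebesgue measure and are uniformly bounded on intervals of length one. We integrate the function $e^{-\vartheta y}1_{y>-Rz/\lambda}$ against them and obtain
\begin{equation}\label{eq:tail}
P(s):=\bP\big(S_v(z)+R/\lambda>z\big)=(1+o(1))\frac{e^{B(\sigma)+\vartheta R}}{\vartheta z\sqrt{2\pi V}}\,e^{s-z^2j(\sigma)}.
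\end{equation}
By \eqref{eq:many}, Laplace's method and $e^{\theta R}=2$, the expected number of $x$-candidates is
\[
\int_{\sigma_0\lambda^2}^{s_1}e^{s_1-s}P(s)\,ds=(1+o(1))\frac{2e^B}{\theta\sqrt{V(\sigma_*)j''(\sigma_*)}}\,e^{s_1-Jz^2}.
\]
By Proposition \ref{prop:var}, this is $(Ke^{-x}+o(1))e^{-\epsilon\lambda^2}$. The integral concentrates at $\sigma=\sigma_*$, which deals with the first condition in \eqref{eq:good}.

For the next two conditions, let $H_c$ be a uniformly bounded function of $(s_c,\cT_c)$. Suppose that $\E|H_c-h(s_c/z^2)|\to0$ uniformly in the age $s_c$, for some continuous $h$. By Chebyshev's inequality, the event
\[
\Big|z^{-2}\sum_cH_c-\int_0^\sigma he^{\vartheta/f}du\Big|>\delta/2
\]
has $\widetilde\bP$-probability $O(z^{-2})$. Its contribution to \eqref{eq:tail} is therefore $O(P(s)/z)$. The choice $H_c=1/f(s_c/\lambda^2)$, together with \eqref{eq:saddle}, gives the second condition.

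For the third, take $H_c=-z^2g_c'(z)$. The functions $\zeta\mapsto\lambda g_c(\zeta\lambda)$ are analytic and locally uniformly bounded on $|\zeta|>\beta$. If $s_c/\lambda^2\to u$, then by Proposition \ref{prop:corr} they converge in probability to $(\zeta^2-2u)^{-1/2}$ for $\zeta\in[1,2]$. By Vitali's theorem, their derivatives converge uniformly near $\zeta=1$. So we may take $h=f^{-3}$, and
\[
\int_0^{\sigma_*}e^{\theta/f}f^{-3}du=\int_1^Re^{\theta r}dr=\frac{2-e^\theta}{\theta}.
\]

For the last condition, we count the candidates through their parents, using \eqref{eq:many} and the Mecke formula. The children of the root contribute $\int P(s)ds$, which is $o(e^{-\epsilon\lambda^2})$ by the concentration at $\sigma_*$. The other candidates, of age $s$ and with a parent of age $s'>s$, have intensity $e^{s_1-s'}P(s)\,ds\,ds'$. Given the two ages, the parent and its other descendants form an independent copy of $\cT(s')$. Under the normalized intensity, $s'-s$ is tight and $s/\lambda^2\to\sigma_*$. The condition now follows from the bound on $\xi$ in Proposition \ref{prop:corr} and from $f(\sigma_*)=1/R$.
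\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
\emph{Step 1: the candidates.} Let $\Pi(x)$ be the number of $x$-candidates in $\cT(t)$. By Proposition \ref{prop:cand}, for fixed $x$ and $\delta$, with high probability all of them satisfy \eqref{eq:good} within their blocks. Taking $\delta<\eta$ shows that they are hubs.

In one block, the candidates that are not hubs and the pairs of hubs both have expected number $o(e^{-\epsilon\lambda^2})$. So a block contains exactly one $x$-candidate with probability $(Ke^{-x}+o(1))e^{-\epsilon\lambda^2}$, and more than one with probability $o(e^{-\epsilon\lambda^2})$. The blocks are independent, their number is $(W+o(1))e^{\epsilon\lambda^2}$, and the sets of candidates are nested. By the Poisson limit theorem, the pair $(e^{-t}|\cT(t)|,\Pi)$ converges in finite-dimensional distributions to $(W,\Pi_W)$. Here, given $W$, the variable $\Pi_W(x)$ counts the points above $x$ of a Poisson process with intensity $WKe^{-x}dx$.

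\emph{Step 2: reduction to the hubs.} We work on the event, of high probability, that $\cT(t)$ satisfies the conclusions of Proposition \ref{prop:hubs}(a) and (c) and has all degrees at most $C\lambda^2$. The hubs are then at mutual distance more than $2\lambda$. Let $A^\circ$ be the adjacency matrix of the forest without the hubs, and let $G(z)=(z-A^\circ)^{-1}$ for $z\geq\lambda-1$. Let $N_v$ be the indicator vector of the neighbors of a hub $v$.

Since $z-A^\circ$ is positive definite, the number $N(z)$ of eigenvalues of $\cT(t)$ above $z$ equals the number of negative eigenvalues of the Schur complement
\[
\mathcal D(z)=\big(z\delta_{vv'}-\langle G(z)N_{v'},N_v\rangle\big)_{v,v'\text{ hubs}}.
\]
The terms of degree less than $\lambda$ in the Neumann series of $G(z)$ contribute only to the diagonal of $\mathcal D(z)$. The remainder has norm at most $e^{-c\lambda}$, and the vectors $N_v$ are orthogonal with norms at most $C\lambda$. Denoting the diagonal entries by $D_v(z)$ and decreasing $c$, we get
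\begin{equation}\label{eq:diag}
\|\mathcal D(z)-\operatorname{diag}(D_v(z))\|\leq\delta_\lambda:=e^{-c\lambda}.
\end{equation}
Consequently,
\begin{equation}\label{eq:count}
\#\{v:D_v(z)<-\delta_\lambda\}\leq N(z)\leq\#\{v:D_v(z)<\delta_\lambda\}.
\end{equation}
Note also that $D_v'(z)=1+\|G(z)N_v\|^2\in[1,C]$.

\emph{Step 3: the diagonal entries.} The neighbors of a hub $v$ lie in different components of the forest. The subtrees of the children and of the siblings of $v$ contain no hubs, so they have norm at most $\beta\lambda$. Therefore
\begin{equation}\label{eq:Dv}
D_v=z-S_v-G_{v^-v^-},\qquad\frac1{G_{v^-v^-}}=z-(S_{v^-}-g_v)+O(1/\lambda),
\end{equation}
where the error term is the contribution of the parent of $v^-$.

Fix $x$. Since $0\leq G_{v^-v^-}\leq C/\lambda$, there is a fixed $x'<x$ such that every hub with $D_v(z_x)<\delta_\lambda$ is an $x'$-candidate. For all $x'$-candidates, \eqref{eq:good} and \eqref{eq:Dv} give $G_{v^-v^-}(z_{x'})=(R+o(1))/\lambda$, in probability. The same holds at $z_x$, because $\|G'\|\leq C\lambda^{-2}$. Thus
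\[
D_v(z_x)=z_x-S_v(z_x)-R/\lambda+o(1/\lambda)
\]
for these vertices. The function $z-S_v(z)$ has slope at least one. So for every $\delta>0$, \eqref{eq:count} gives
\[
\Pi(x+\delta)\leq N(z_x)\leq\Pi(x-\delta)
\]
with high probability. Hence the convergence in Step 1 also holds for $x\mapsto N(z_x)$.

\emph{Step 4: a fixed number of vertices.} The tree $T_n$ is independent of the events
\[
E_+=\{n\leq|\cT(t)|\leq(1+\delta)n\},\qquad E_-=\{(1-\delta)n\leq|\cT(t)|\leq n\},
\]
whose probabilities have positive limits. On $E_+$, the tree $T_n$ is an induced subtree of $\cT(t)$, and on $E_-$ the reverse holds. By Cauchy interlacing, $\#\{i:\mu_i>z\}$ is at most $N(z)$ on $E_+$ and at least $N(z)$ on $E_-$, for all $z$.

Condition on $E_+$ and on $E_-$ in turn. At any finite set of points $x$, the counts $\#\{i:\mu_i>z_x\}$ are asymptotically bounded, in the stochastic order, between the counts of Poisson processes with intensities $(1\pm\delta)Ke^{-x}dx$. Letting $\delta\to0$ gives the convergence of these counts, and hence that of the $k$ largest points.
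\end{proof}

\section{Application to Eigenvectors}

The same reduction describes the eigenvectors at the edge. It also explains why the partial trace does not detect the largest eigenvalues: their eigenvectors have vanishing mass on the first $N_0$ vertices.

\begin{thm}\label{thm:vec}
Fix $k\geq1$. Let $u$ be a unit eigenvector of $A_n$ for $\mu_k$, and let $v_n$ be a vertex at which $|u|$ is maximal. Then, in probability,
\[
|u(v_n)|^2\to\frac\theta{2J},\qquad\max_{v\neq v_n}|u(v)|\to0,\qquad\frac{\log v_n}{\log n}\to1-\frac{1-R^{-2}}{2J}.
\]
\end{thm}

\begin{proof}
By independence, it suffices to argue on the event $E_+$ from Step 4 above, taken with $\delta=1$. By \eqref{eq:labels} and Proposition \ref{prop:hubs}(c), with high probability the hubs of $\cT(t)$ belong to $T_n$. Step 2 then applies to the subtree $T_n$ with the same set of hubs. We mark the resulting objects with a tilde. By Theorem \ref{thm:edge}, outside an event of arbitrarily small probability we have $|\mu_k-\lambda|\leq C/\lambda$, and no other eigenvalue lies within $\gamma/\lambda$ of $\mu_k$, for some constant $\gamma>0$.

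Apply \eqref{eq:count} for $T_n$ at $\mu_k\pm\gamma/\lambda$, and use $\widetilde D_v'\geq1$. At least $k-1$ hubs satisfy $\widetilde D_v(\mu_k)<-\gamma/(2\lambda)$, and at most $k$ satisfy $\widetilde D_v(\mu_k)<\gamma/(2\lambda)$. So at most one hub has $|\widetilde D_v(\mu_k)|<\gamma/(2\lambda)$.

The restriction of $u$ to the hubs is a non-zero vector in the kernel of $\widetilde{\mathcal D}(\mu_k)$, and the rest of $u$ equals $\widetilde G(\mu_k)\sum_{v'}u(v')\widetilde N_{v'}$. By \eqref{eq:diag}, there is therefore a hub $v$ with $|\widetilde D_v(\mu_k)|\leq2\delta_\lambda$ and
\[
u=u(v)\big(e_v+\widetilde G(\mu_k)\widetilde N_v\big)+o(1)
\]
in norm. The entries of $\widetilde G(\mu_k)\widetilde N_v$ are $O(1/\lambda)$, because each component of the forest contains at most one neighbor of $v$. Taking norms gives $|u(v)|^2\widetilde D_v'(\mu_k)=1+o(1)$. Hence $v=v_n$, and the second assertion follows.

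The coefficients of the Neumann series count walks, and $T_n$ has fewer walks than $\cT(t)$. So
\[
\Phi(\zeta)=\lambda^{-1}(\widetilde D_v-D_v)(\zeta\lambda)
\]
is a power series in $1/\zeta$ with non-negative coefficients. In particular, $D_v(\mu_k)\leq2\delta_\lambda$. Thus $v$ is an $x$-candidate for some fixed $x$, and it satisfies \eqref{eq:good}. The first condition there and \eqref{eq:labels} give $\log v/\log n\to1-\sigma_*/J$, which is the third assertion. The third condition there, \eqref{eq:Dv} and the bound $|S_v''|\leq C/\lambda$ give
\[
D_v'(\mu_k)\to1+\frac{2-e^\theta}\theta=\frac{2J}\theta .
\]

It remains to replace $D_v'$ by $\widetilde D_v'$. Outside an event of arbitrarily small probability, $N(\lambda+C/\lambda)=0$. Then \eqref{eq:count} and $D_v'\leq C$ give $D_v(\mu_k)\geq-C/\lambda$, with a larger constant, so that $\Phi(\mu_k/\lambda)\to0$. Hence each coefficient of $\Phi$ tends to zero. Since $\Phi((1+\beta)/2)$ is bounded, it follows that
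\[
\widetilde D_v'(\mu_k)-D_v'(\mu_k)=\Phi'(\mu_k/\lambda)\to0 .
\]
This proves the first assertion.
\end{proof}

\end{document}
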